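\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\ch}{\operatorname{ch}}

\title{Approximately Stationary Options and a Sharp Threshold\\ for Long Horizon Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Off-policy evaluation} (OPE) predicts the return of a new policy from trajectories of an old one. When the state is hidden, the number of trajectories needed can be exponential in the horizon $H$. Guo, Thomas and Brunskill showed that \emph{options} of length $J$ lower the worst case from $2^H$ to $2^{H/J}$, and that further importance weights can be dropped if an option has exactly the same termination distribution under both policies. We consider nested options whose termination distributions agree only to within total variation distance $\gamma$. For every $\gamma<1/2$, a new estimator, \emph{Graded Importance Sampling}, reaches any accuracy $\epsilon$ with $\exp(O(H^\alpha\log(H/\epsilon)))$ trajectories, where $\alpha<1$. It needs no mixing, no model and no access to the state. The threshold is sharp: at $\gamma=1/2$ every estimator needs $\Omega(2^H)$ trajectories. We also prove that stretched-exponential growth is necessary for every $\gamma>0$, and that the optimal exponent is asymptotic to $1/\log_2(1/\gamma)$ as $\gamma\to0$.
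\end{abstract}

\section{Introduction}

A new treatment rule or tutoring strategy often has to be judged before anyone is exposed to it. Off-policy evaluation (OPE) does this with data logged by a different policy, the behavior policy. Importance sampling \cite{precup} is attractive for this purpose because it uses only the probabilities of the logged decisions, so it remains valid when the state of a patient or student cannot be observed. Its drawback is a variance that can grow exponentially with the horizon $H$.

Guo, Thomas and Brunskill \cite{guo} attacked this problem with options \cite{sutton}. Their main theorem (Theorem 3 and its two corollaries) applies per-decision importance sampling (PDIS) to options-based policies. The worst-case variance falls from $2^H$ to $2^m$, where $m=H/J$ if the policies share options of length at least $J$, and $m=K$ if they differ only inside options of total length at most $K$. Their Theorem 4 drops further weights at a \emph{stationary} option, one whose termination distribution is exactly the same under both policies. Without such exact agreement the cost is still exponential in the number of decisions on which the policies differ. They left the extension to full hierarchies, such as MAXQ \cite{dietterich}, as future work.

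Later work avoids the exponential cost under other conditions. Marginalized importance sampling \cite{liu,xie} needs an observed Markov state, as does the recent intra-option fitted Q-evaluation of Deng and Hanna \cite{deng}. With hidden states, Hu and Wager \cite{hu} obtain minimax rates when the process forgets its initial state geometrically fast. Future-dependent value functions \cite{uehara,zhang} need observations that reveal the hidden state, together with coverage; see \cite{jajoo} for limits of such conditions. Shen et al.\ \cite{shen} and Bossens and Thomas \cite{bossens} drop the weights of states where the action hardly matters, and pay exponentially for the states that remain. None of these results gives subexponential cost at arbitrary accuracy when options usually reach their subgoals but sometimes fail, with hidden and lasting consequences.

We treat that case. Call an option $\gamma$-stationary if, from each starting state, its termination distributions under the two policies are within total variation distance $\gamma$. We prove that if this holds throughout a hierarchy with $\gamma<1/2$, then $\exp(O(H^\alpha\log(H/\epsilon)))$ trajectories give error $\epsilon$, for some $\alpha<1$. The policies may differ at every decision. In the setting of \cite{guo}, the same condition on runs of consecutive options improves $2^m$ to $\exp(O(m^\alpha\log(m/\epsilon)))$. Some condition is unavoidable, because $2^m$ is optimal among all estimators already at $\gamma=1/2$.

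We also prove a stretched-exponential lower bound for every $\gamma>0$. Together the bounds determine the leading behavior of the exponent as $\gamma\to0$, and locate it closely as $\gamma\to1/2$ and when options have many sub-options.

Our estimator starts from the expansion of a product of ratios around $1$. This expansion is used by Tang et al.\ \cite{tang} and by Farias et al.\ \cite{farias}. The latter bound the relative remainder at order $k$ by $(\delta H)^{k+1}$, where $\delta$ is the distance between the one-step transition kernels, a bound that is useful when $\delta<1/H$. What is new here is a regrouping of the expansion at every level of the hierarchy, which tolerates a constant distance. It is similar in spirit to Smolyak's selection of product terms by total order \cite{smolyak} and to von Neumann's repeated error restoration in noisy circuits \cite{vonneumann}.

\section{Background}

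A trajectory consists of steps $t=1,\dots,T$. Step $t$ starts in a state $s_t$ and produces observations, decisions, a reward $r_t\in[-1,1]$ and the next state. Given $s_t$, its outcome is independent of the past. The state contains everything that affects the future, including the options currently running, and it need not be observed. A step may be a primitive action, the choice of a sub-option, or a longer stretch of behavior.

We have $n$ independent trajectories from a behavior policy $\mu_b$, and want the value $V=\E_e\sum_t r_t$ of an evaluation policy $\mu_e$ from the same initial distribution. Given $s_t$, the law of step $t$ under $\mu_e$ has a density $\rho_t$ with respect to its law under $\mu_b$. This density is a ratio of decision probabilities, so it can be computed from the data. We assume $\E_b[\rho_t^2\mid s_t]\le C$. The PDIS estimator is
\begin{equation}\label{eq:pdis}
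\frac1n\sum_{i=1}^n\sum_{t=1}^T\rho^{(i)}_1\cdots\rho^{(i)}_t\,r^{(i)}_t .
\end{equation}
It is unbiased, and its mean squared error (MSE) is at most $T^2C^T/n$. The results of \cite{guo} correspond to choosing steps economically: $T=H/J$ if each step is one option, and $T=K+1$ if a new step starts at each decision inside a changed option.\footnote{The formula displayed in Theorem 3 of \cite{guo} omits the action ratios of changed options that have already terminated. In general these are needed for unbiasedness, and \eqref{eq:pdis} includes them.}

A \emph{hierarchy} is a rooted tree of intervals of steps, which we call options. The root is $\{1,\dots,T\}$, and the children $\ch(v)$ of an option $v$ are disjoint subintervals of $v$. The steps of $v$ that lie in no child are its \emph{own steps}. There are at most $D$ levels, and each option has at most $B\ge2$ children and at most $U$ own steps. We write $H=B^D$, so $T\le UH$.

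A hierarchical policy in which each option makes at most $B$ calls has this form with $U=B$, and takes at most $H$ primitive actions. One reserves $B$ slots inside each option and fills unused slots with idle steps. Each own step selects the next call or terminates the option. The identities and durations of the options may therefore be random, and the two policies may have different termination rules.

\begin{definition}
An interval of steps is \textbf{$\gamma$-stationary} if, for every state at its start, the laws of the state at its end under $\mu_e$ and under $\mu_b$ are within total variation distance $\gamma$. A hierarchy is $\gamma$-stationary if all of its options other than the root are.
\end{definition}

For example, suppose that each starting state determines a goal state, which the option reaches with probability at least $1-\gamma$ under both policies. Then the option is $\gamma$-stationary, whatever happens when it fails. The termination state may depend on the starting state, so nothing has to be forgotten. No condition is placed on own steps, or on policies that mix $\mu_b$ with $\mu_e$.

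\section{Approximate Stationarity and Long Horizons}

We begin with two obstacles. The first, a hidden-state version of the chain used in Theorem 1 of \cite{guo}, shows that stationarity with $\gamma=1/2$ is of no help.

\begin{theorem}\label{thm:half}
For every $T$ there are two policies with $C=2$, and two environments in which every interval is $1/2$-stationary, such that every estimator has $\MSE\ge1-n2^{-T}$ in one of the environments. {\bf Proof.} See appendix.
\end{theorem}

In particular, the orders $2^{H/J}$ and $2^K$ of \cite{guo} cannot be improved without a further condition. For small $\gamma$, it is tempting to treat the options as exactly stationary and drop their weights. The next theorem shows that this leaves an error of order $\gamma$ until the sample size is exponential.

\begin{theorem}\label{thm:positive}
Let $0<\gamma\le1/2$. Consider any estimator $\sum_{i,t}w^{(i)}_tr^{(i)}_t$ whose weights are nonnegative functions of the logged observations and decisions. For every $T$ there is a problem with $C=2$, in which every interval is $\gamma$-stationary, on which its MSE is at least $\frac25\gamma^2(1-ne^{-T/8})$. {\bf Proof.} See appendix.
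\end{theorem}

This covers PDIS, its clipped and self-normalized versions, partial history weighting \cite{hu}, and every rule for dropping weights that does not look at the rewards. Our weights will be signed.

\section{Combining Nested Options and Importance Sampling}

Let $W_v$ be the product of all ratios in option $v$, and let $\omega_v$ be the product over its own steps. Then
\[
W_v-1=\omega_v\prod_{w\in\ch(v)}\bigl(1+(W_w-1)\bigr)-1 .
\]
The variable $W_w-1$ may have enormous variance. Its effect on later states, however, is the difference of two termination distributions, which has total mass at most $2\gamma$. If $2\gamma<1$, a term of the expansion that contains many such factors can be discarded at little cost. The difficulty is that the resulting errors are amplified at each higher level.

We control them with a formal variable $z$, whose exponent records how small the effect of a term is. At each option we merge all terms of low degree into a single term. Its effect is close to that of $W_v-1$, so it can be bounded afresh using the stationarity of $v$ itself. The other terms have their degree lowered by a fixed amount $g$, which pays for the amplification.

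The steps $1,\dots,t$ are partitioned into the set $O_t$ of own steps $u\le t$ of options containing $t$, and the set $M_t$ of maximal options that end before $t$. We have $|O_t|\le UD$ and $|M_t|\le BD$. Algorithm \ref{alg} gives the estimator, which we call Graded Importance Sampling (GRIS).

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ trajectories, and integers $\ell\ge1$, $g\ge1$, $x\ge0$
\FOR{each trajectory}
\FOR{each option $v$ other than the root, children before parents}
\STATE $Q_v(z)=\omega_v\prod_{w\in\ch(v)}(1+P_w(z))-1$
\STATE Obtain $P_v(z)$ from $Q_v(z)$ by replacing each $z^k$, $k\ge0$, with $z^{\max\{\ell,\,k-g\}}$
\ENDFOR
\FOR{$t=1$ to $T$}
\STATE $F_t(z)=\prod_{u\in O_t}\rho_u\prod_{w\in M_t}(1+P_w(z))$
\STATE Let $\Phi_t$ be the sum of the coefficients of $z^0,\dots,z^x$ in $F_t$
\ENDFOR
\ENDFOR
\STATE \textbf{Return} $\frac1n\sum_{i=1}^n\sum_{t=1}^T\Phi_t^{(i)}r_t^{(i)}$
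\end{algorithmic}
\caption{GRIS}\label{alg}
\end{algorithm}

Line 5 does not change the value at $z=1$. Hence $P_v(1)=W_v-1$ and $F_t(1)=\rho_1\cdots\rho_t$, and for large enough $x$ GRIS is exactly PDIS. Coefficients of degree above $x+gD$ never affect the output. By keeping running products, each step and each option can be processed with $O((x+gD)^2)$ arithmetic operations.

\begin{theorem}\label{thm:main}
Let the hierarchy be $\gamma$-stationary. Suppose that the integers $\ell,g\ge1$ satisfy
\begin{equation}\label{eq:cond}
2\gamma R^{\ell}+2R^{-g}\bigl((1+A)^B-1\bigr)\le A
\end{equation}
for some $R>1$ and $A>0$. Put $\lambda=\min\{2^{g/\ell},1+g/\ell\}$. Then for every $x\ge0$, GRIS satisfies
\begin{equation}\label{eq:mse}
\MSE\le T^2\left(\frac{(1+A)^{2BD}}{R^{2x}}+\frac{(4^{B+1}C^U)^{D+N}}{n}\right),
\qquad N=\frac{x\lambda^D}{\ell(\lambda-1)} .
\end{equation}
In particular, for each $\epsilon\in(0,1)$, a choice $x=O(\log(H/\epsilon))$ gives $\MSE\le\epsilon^2$ with
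\begin{equation}\label{eq:n}
n=\exp\bigl(O(H^{\alpha}\log(H/\epsilon))\bigr)
\end{equation}
trajectories, where $\alpha=\log\lambda/\log B$. The implied constants depend only on $B,U,C,\ell,g,R,A$. {\bf Proof.} See appendix.
\end{theorem}

Condition \eqref{eq:cond} does not involve the depth. We are also free to \emph{coarsen} the hierarchy by keeping only every $L$-th level, starting from the root. This replaces $(B,U,D)$ with $(B^L,UB^L,\lceil D/L\rceil)$, and gives \eqref{eq:n} with $\alpha=\log\lambda/\log B^L$. Coarsening lets us reach every $\gamma$ that Theorem \ref{thm:half} leaves possible.

\begin{corollary}\label{cor:threshold}
Let $\gamma<1/2$ and $\eta=1-2\gamma$. Let $B'$ be the least power of $B$ that is at least $(2/\eta)\log(32/\eta^2)$. In every $\gamma$-stationary hierarchy, GRIS with suitable parameters attains \eqref{eq:n} with
\[
\alpha=\frac{\log(B'-1)}{\log B'}\le1-\frac1{B'\log B'} .
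\]
\end{corollary}

\begin{proof}
Coarsen to branching $B'$, which is at least $7$. Take $\ell=1$, $g=B'-2$, $R=4/\eta$ and $A=2\gamma R+1$. Then
\[
2R^{-g}(1+A)^{B'}=2R^2(2\gamma+2/R)^{B'}=\frac{32}{\eta^2}(1-\eta/2)^{B'}\le1 .
\]
So \eqref{eq:cond} holds, and $\lambda=B'-1$.
\end{proof}

The hierarchy need not be built into the policies. We can impose one on the two-level policies of \cite{guo}, and so improve both corollaries of their main theorem.

\begin{corollary}\label{cor:flat}
Suppose that a trajectory has $m$ steps, for instance $m=H/J$ or $m=K+1$ as in Section 2. If every run of consecutive steps is $\gamma$-stationary with $\gamma<1/2$, then $\exp(O(m^\alpha\log(2m/\epsilon)))$ trajectories suffice for $\MSE\le\epsilon^2$, where $\alpha<1$ depends only on $\gamma$.
\end{corollary}

\begin{proof}
Pad with idle steps to a power of two. Apply Corollary \ref{cor:threshold} with $B=2$ to the tree of dyadic intervals.
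\end{proof}

\section{Going Further with Lower Bounds}

When $\gamma=0$, each $W_w$ can be replaced by $1$ without bias. GRIS with $x=0$ does this, and has MSE at most $T^2C^{UD}/n$, which is polynomial in $H$. One might hope for a polynomial bound whenever $\gamma$ is small enough. We now rule this out.

Let $n^*$ be the least $n$ for which some estimator has $\MSE\le\epsilon^2$ on all $\gamma$-stationary problems with given $B$ and $D$, and with $U=B$ and $C=2$. The estimator knows the policies and the hierarchy.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1/2$ and $0<\epsilon\le\gamma/12$. Then $\log_2n^*\ge H^\beta/2-1$, where
\[
\beta=\frac{\log2}{\log\bigl(B^2/(2\gamma(1-2\gamma))\bigr)} .
\]
If $\gamma B\ge2/3$, the same bound also holds with $\beta=\log(2\gamma B)/\log B$. {\bf Proof.} See appendix.
\end{theorem}

To compare the two sides, fix $\gamma\in(0,1]$ and $\epsilon\in(0,\gamma/12]$. Let $\alpha^-$ and $\alpha^+$ be the lower and upper limits of $\log\log n^*/\log H$ as $D\to\infty$.

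\begin{corollary}\label{cor:exponent}
For every $B\ge2$:
\begin{enumerate}
\item[(a)] If $0<\gamma<1/2$ then $0<\alpha^-\le\alpha^+<1$. If $\gamma\ge1/2$ then $\alpha^-=\alpha^+=1$.
\item[(b)] As $\gamma\to0$, $\ \alpha^\pm=(1+o(1))/\log_2(1/\gamma)$.
\item[(c)] As $\gamma\uparrow1/2$, $\ 1-\alpha^\pm=(1-2\gamma)^{1+o(1)}$.
\item[(d)] If $2/(3B)\le\gamma<1/2$, then $2\gamma B\le B^{\alpha^-}\le B^{\alpha^+}\le11\gamma B+\log B+4$.
\end{enumerate}
{\bf Proof.} See appendix.
\end{corollary}

Neither the threshold in (a) nor the leading term in (b) depends on $B$. Part (d) says that for large $B$ each additional level multiplies $\log n^*$ by a factor of order $\gamma B$, while it multiplies the horizon by $B$. For example, if $\gamma=B^{-a}$ with $0<a<1$, then $\alpha^\pm\to1-a$ as $B\to\infty$.

Two features of our hypothesis are needed. The termination distributions must be close from each starting state, since closeness of the marginal state distributions still allows a cost of $2^{\Omega(H)}$. The same cost is possible if only the lowest level of options is $\gamma$-stationary. Both facts are proved in the appendix, after the proofs of Theorems \ref{thm:half} and \ref{thm:lower} respectively.

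\section{Example: Options That Usually Succeed}

Suppose that each option makes up to $B=100$ calls and reaches its goal state with probability at least $0.95$ under both policies. Then $\gamma=0.05$. With $\ell=1$, $g=32$, $R=2.5$ and $A=0.27$, the left side of \eqref{eq:cond} is less than $0.26$. Thus $\lambda=33$, and $\log33/\log100<0.76$. For fixed $\epsilon\le\gamma/12$, Theorems \ref{thm:main} and \ref{thm:lower} give
\[
\exp\bigl(\Omega(H^{0.5})\bigr)\le n^*\le\exp\bigl(O(H^{0.76})\bigr).
\]
Every estimator covered by Theorem \ref{thm:positive} needs $\exp(\Omega(H))$ trajectories for the same task. These are statements about growth with the horizon. The constants in \eqref{eq:mse} are large, and we make no empirical claim.

\section{Unknown Stationarity}

\subsection{Choosing the Parameters}

The parameters of GRIS depend on a bound for $\gamma$. They can be selected from data by Lepski's method, as used for OPE in \cite{su,hu}. Take candidates $\gamma_1<\dots<\gamma_q<1/2$, of which at least the last is valid. Let $\widehat V_i$ be GRIS tuned for $\gamma_i$, let $\epsilon_i^2$ be its bound \eqref{eq:mse}, and let $I_i$ be the interval $\widehat V_i\pm\epsilon_i\sqrt{q/p}$. Return any point of $\bigcap_{j\ge i}I_j$, for the least $i$ that makes this set nonempty.

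Let $i^*$ be the first valid candidate. By Markov's inequality and a union bound, with probability at least $1-p$ every $I_j$ with $j\ge i^*$ contains $V$. On this event the selected index is at most $i^*$. The output therefore lies in $I_{i^*}$, and its error is at most $2\epsilon_{i^*}\sqrt{q/p}$.

\subsection{Strong Consistency}

For a fixed hierarchy and fixed $\ell,g$, the polynomials $F_t$ have bounded degree. If $x\to\infty$ with $n$, GRIS eventually coincides with PDIS. It then converges to $V$ almost surely, whether or not the options are approximately stationary.

\section{Conclusion}

Options with exactly matching termination distributions were known to shorten the effective horizon of importance sampling. We have shown that in a hierarchy, approximate agreement makes the sample complexity subexponential if and only if the total variation distance allowed is below $1/2$. For every positive distance below this threshold the worst-case growth is stretched exponential.

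Our bounds do not determine the exact exponent at a fixed pair $(B,\gamma)$. It is also open whether Corollary \ref{cor:flat} can be improved by using all runs of steps, since its proof uses only the dyadic ones.

\begin{thebibliography}{99}
\bibitem{bossens} D.~M. Bossens and P.~S. Thomas. Low variance off-policy evaluation with state-based importance sampling. \emph{IEEE Conference on Artificial Intelligence}, 2024.
\bibitem{deng} Y.~Deng and J.~P. Hanna. Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data. arXiv:2611.10543, 2026.
\bibitem{dietterich} T.~G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. \emph{JAIR}, 13, 2000.
\bibitem{farias} V.~F. Farias, H.~Li, T.~Peng, X.~Ren, H.~Zhang and A.~Zheng. Correcting for interference in experiments: A case study at Douyin. arXiv:2305.02542, 2023.
\bibitem{guo} Z.~D. Guo, P.~S. Thomas and E.~Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. \emph{NIPS}, 2017. arXiv:1703.03453.
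\bibitem{hu} Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51, 2023.
\bibitem{jajoo} P.~Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
\bibitem{liu} Q.~Liu, L.~Li, Z.~Tang and D.~Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem{precup} D.~Precup, R.~S. Sutton and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem{shen} S.~P. Shen, Y.~J. Ma, O.~Gottesman and F.~Doshi-Velez. State relevance for off-policy evaluation. \emph{ICML}, 2021.
\bibitem{smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148, 1963.
\bibitem{su} Y.~Su, P.~Srinath and A.~Krishnamurthy. Adaptive estimator selection for off-policy evaluation. \emph{ICML}, 2020.
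\bibitem{sutton} R.~S. Sutton, D.~Precup and S.~Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. \emph{Artificial Intelligence}, 112, 1999.
\bibitem{tang} Y.~Tang, M.~Valko and R.~Munos. Taylor expansion policy optimization. \emph{ICML}, 2020.
\bibitem{uehara} M.~Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. \emph{NeurIPS}, 2023.
\bibitem{vonneumann} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 1956.
\bibitem{xie} T.~Xie, Y.~Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. \emph{NeurIPS}, 2019.
\bibitem{zhang} Y.~Zhang and N.~Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. \emph{NeurIPS}, 2024.
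\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:half}}

All our lower bounds use the same two policies. Each step has one decision $a_t\in\{-1,1\}$. The policy $\mu_b$ chooses uniformly and $\mu_e$ always chooses $1$, so $C=2$. Only decisions and rewards are observed, and only the last step has a nonzero reward.

We use Le Cam's two-point argument. Suppose that two environments have values $p$ and $-p$, and that their laws for one observed trajectory are within total variation distance $\Delta$. The laws of the whole data set then share a common part of mass at least $1-n\Delta$. Integrate the inequality $(\widehat V-p)^2+(\widehat V+p)^2\ge2p^2$ over this part. It follows that in one of the environments
\begin{equation}\label{eq:lecam}
\MSE\ge p^2(1-n\Delta).
\end{equation}

Now let the hidden state be a sign, initially $\theta\in\{-1,1\}$. Decision $1$ keeps the sign, and decision $-1$ replaces it with an independent fair sign. The final reward is the sign after step $T$, so $V=\theta$. Over any interval, the ending sign equals the starting sign with probability $1$ under $\mu_e$ and at least $1/2$ under $\mu_b$. Hence every interval is $1/2$-stationary. Unless all $T$ decisions equal $1$, the reward is a fair sign for both values of $\theta$. Thus $\Delta\le2^{-T}$, and \eqref{eq:lecam} proves the theorem. \qed

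\paragraph{Marginal closeness is not enough.} For $0<\gamma\le1/2$, let the initial sign instead be random with mean $2\gamma\theta$. At every time its mean is $2\gamma\theta$ under $\mu_e$, and lies between $0$ and $2\gamma\theta$ under $\mu_b$. The marginal state distributions are therefore always within distance $\gamma$. Yet \eqref{eq:lecam} gives $\MSE\ge4\gamma^2(1-n2^{-T})$.

\section{Proof of Theorem \ref{thm:positive}}

Put $\delta=2\gamma$. The first environment has a single state and final reward $\delta$. The second has a hidden index $\tau$, uniform on $\{1,\dots,T\}$, and a hidden register. At step $\tau$ the register is set to $a_\tau$ with probability $\delta$, and to $0$ otherwise. It is unchanged at other steps, and its final content is the reward. Both environments have $V=\delta$. From any starting state, the two policies can be coupled so that their states differ with probability at most $\delta/2$. So every interval is $\gamma$-stationary.

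The decisions have the same law in both environments, and hence so does $w=\sum_iw_T^{(i)}$. The first environment has MSE $\delta^2\E(w-1)^2$.

Let $\bar a^{(i)}$ be the average decision in trajectory $i$, and let $G$ be the event that $\bar a^{(i)}\le1/2$ for all $i$. Hoeffding's inequality gives $\Pr(G)\ge1-ne^{-T/8}$. In the second environment, the mean of the estimator given the decisions is $\delta\sum_iw_T^{(i)}\bar a^{(i)}$. Since the weights are nonnegative, this is at most $\delta w/2$ on $G$. By Jensen's inequality the MSE is at least $\delta^2\E[(1-w/2)_+^2\mathbf 1_G]$.

For all $w$ we have $(w-1)^2+(1-w/2)_+^2\ge1/5$. The larger of the two errors is therefore at least $\delta^2\Pr(G)/10$. \qed

\section{Proof of Theorem \ref{thm:main}}

\paragraph{A seminorm for the bias.} Let $I$ be an interval of steps, and let $X$ be a multilinear polynomial in its ratios. Define
\[
K[X]f(s)=\E_b\bigl[Xf(s_{\rm end})\mid s_{\rm start}=s\bigr],
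\qquad \|X\|=\sup_{|f|\le1}\ \sup_s\,\bigl|K[X]f(s)\bigr| ,
\]
where $s_{\rm start}$ and $s_{\rm end}$ are the states before and after $I$. If $X$ and $Y$ belong to consecutive intervals, the Markov property gives $K[XY]=K[X]K[Y]$ on their union. Hence $\|XY\|\le\|X\|\|Y\|$.

The constant $1$ has seminorm $1$ on any interval, and $\rho_t$ has seminorm $1$ on $\{t\}$, because both give Markov kernels. On an option $v$, the operator $K[W_v-1]$ is the difference of the termination kernels under $\mu_e$ and $\mu_b$. So
\begin{equation}\label{eq:stat}
\|W_v-1\|\le2\gamma\qquad\text{for every $v$ other than the root.}
\end{equation}
For $X(z)=\sum_kX_kz^k$, put $\|X\|_R=\sum_k\|X_k\|R^k$. This is also submultiplicative over consecutive intervals.

\begin{lemma}\label{lem:norm}
Every option $v$ other than the root satisfies $\|P_v\|_R\le A$.
\end{lemma}

\begin{proof}
We use induction from the leaves. Expanding line 4 of Algorithm \ref{alg} gives
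\begin{equation}\label{eq:expand}
Q_v=(\omega_v-1)+\sum_{\emptyset\ne S\subseteq\ch(v)}\omega_v\prod_{w\in S}P_w .
\end{equation}
Write the term for $S$ as a product in time order. It has a factor $\rho_u$ for each own step $u$, a factor $P_w$ for each child in $S$, and a factor $1$ for each other child. By induction its $R$-seminorm is at most $A^{|S|}$.

Let $Q^+$ be the part of $Q_v$ of degree greater than $\ell+g$. The constant $\omega_v-1$ does not contribute to it, so
\[
\|Q^+\|_R\le(1+A)^B-1,\qquad\|Q^+(1)\|\le R^{-\ell-g}\|Q^+\|_R .
\]
This includes the base case, in which $v$ has no children and $Q^+=0$. Since $Q_v(1)=W_v-1$, line 5 gives
\[
P_v(z)=z^\ell\bigl(W_v-1-Q^+(1)\bigr)+z^{-g}Q^+(z).
\]
By \eqref{eq:stat} and \eqref{eq:cond}, $\|P_v\|_R\le2\gamma R^\ell+2R^{-g}\|Q^+\|_R\le A$.
\end{proof}

Since $t\in O_t$, we can write $F_t(z)=X(z)\rho_t$, where $X$ belongs to the interval $\{1,\dots,t-1\}$. Lemma \ref{lem:norm} and $|M_t|\le BD$ give $\|X\|_R\le(1+A)^{BD}$. The function $f(s)=\E_b[\rho_tr_t\mid s_t=s]=\E_e[r_t\mid s_t=s]$ is bounded by $1$, and $\E_b[F_t(1)r_t]=\E_er_t$. Therefore
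\begin{equation}\label{eq:bias}
\bigl|\E_er_t-\E_b[\Phi_tr_t]\bigr|
=\Bigl|\sum_{k>x}\E_b[X_kf(s_t)]\Bigr|
\le\sum_{k>x}\|X_k\|\le R^{-x}(1+A)^{BD}.
\end{equation}

\paragraph{The retained terms involve few options.} A \emph{pattern} at $v$ is a connected set of options that has $v$ as its top node. For a pattern $\tau$, define its weight and the degrees of its nodes by
\[
c(\tau)=\prod_{u\text{ a leaf of }\tau}(\omega_u-1)\prod_{\text{other }u\in\tau}\omega_u,
\qquad
k_u=\max\Bigl\{\ell,\ \sum_{w\in\ch(u)\cap\tau}k_w-g\Bigr\}.
\]
Induction using \eqref{eq:expand} shows that $P_v(z)=\sum_\tau c(\tau)z^{k_v}$, summed over the patterns at $v$. Call a \emph{forest} a choice of at most one pattern at each $w\in M_t$, such that the degrees of the top nodes sum to at most $x$. The empty choice is allowed. Then
\begin{equation}\label{eq:forest}
\Phi_t=\prod_{u\in O_t}\rho_u\sum_{\text{forests}}\ \prod_{\tau\text{ in the forest}}c(\tau).
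\end{equation}

\begin{lemma}\label{lem:size}
Every forest has at most $N=x\lambda^D/(\ell(\lambda-1))$ nodes.
\end{lemma}

\begin{proof}
For $y\ge1$ put $\varphi(y)=\min\{2^y,2y\}$. This function is increasing, is at least $2$, and equals $2y$ for $y\ge2$. It is superadditive, because $\varphi(y)+\varphi(y')\le2(y+y')=\varphi(y+y')$. Its logarithm is a minimum of concave functions and so is concave. Hence
\[
\frac{\varphi(y+g/\ell)}{\varphi(y)}\le\frac{\varphi(1+g/\ell)}{\varphi(1)}=\lambda .
\]
The children of a node $u$ in the forest have degrees at least $\ell$, with sum at most $k_u+g$. Therefore
\[
\sum_{w\text{ a child of }u}\varphi(k_w/\ell)\le\varphi\bigl((k_u+g)/\ell\bigr)\le\lambda\,\varphi(k_u/\ell).
\]
The sum of $\varphi(k_u/\ell)$ over the top nodes is at most $2x/\ell$. Over the nodes $j$ generations below them it is thus at most $2x\lambda^j/\ell$. As $\varphi\ge2$, that generation has at most $x\lambda^j/\ell$ nodes. Summing over $0\le j<D$ proves the lemma.
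\end{proof}

\paragraph{The variance.} A forest is determined by $BD$ bits for its top nodes, followed in breadth-first order by $B$ bits for the children of each node. By Lemma \ref{lem:size} there are at most $2^{B(D+N)}$ forests. Each term of \eqref{eq:forest} expands into at most $2^N$ signed products, each of at most $U(D+N)$ distinct ratios. By successive conditioning, such a product has second moment at most $C^{U(D+N)}$. Minkowski's inequality gives
\[
(\E_b\Phi_t^2)^{1/2}\le\bigl(2^{B+1}C^{U/2}\bigr)^{D+N}.
\]
Since $|r_t|\le1$, the variance of $\sum_t\Phi_tr_t$ is at most $T^2(4^{B+1}C^U)^{D+N}$. Averaging over $n$ trajectories and using \eqref{eq:bias} proves \eqref{eq:mse}.

Finally, take $x=\lceil\log_R(2T(1+A)^{BD}/\epsilon)\rceil$, which is $O(\log(H/\epsilon))$. The first term of \eqref{eq:mse} is then at most $\epsilon^2/4$. The second is at most $\epsilon^2/2$ once $n\ge2T^2\epsilon^{-2}(4^{B+1}C^U)^{D+N}$. Since $\lambda^D=H^\alpha$, we have $N=O(H^\alpha\log(H/\epsilon))$, and \eqref{eq:n} follows. \qed

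\section{Proof of Theorem \ref{thm:lower}}

Use the policies of Appendix A and the complete $B$-ary hierarchy with $D$ levels. Each lowest option has $B$ own steps and the others have none, so $T=H$. In this proof we regard the steps as the children of the lowest options.

A \emph{selection scheme} assigns a random set of steps to every node. Step $t$ has $S_t=\{t\}$. For an option $v$, the set $S_v$ is the union of some, possibly none, of its children's sets. The choice depends only on those sets and on fresh randomness. In particular, all the sets are independent of the decisions.

\begin{lemma}\label{lem:scheme}
Suppose that a selection scheme has $\Pr(|S_{\rm root}|\ge k)=p$. Then there are two environments such that every estimator has $\MSE\ge p^2(1-n2^{-k})$ in one of them. In both, every option $v$ with $\Pr(S_v\ne\emptyset)\le2\gamma$ is $\gamma$-stationary.
\end{lemma}

\begin{proof}
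Step $t$ generates a hidden sign $y_t$, equal to $1$ if $a_t=1$ and an independent fair sign otherwise. Put $y_v=\prod_{t\in S_v}y_t$. The hidden state stores the pairs $(S_w,y_w)$ of the finished children of all unfinished options. When an option finishes, the environment computes its pair from those of its children, and erases theirs. For $\theta\in\{-1,1\}$, the final reward is $\theta y_{\rm root}\mathbf 1\{|S_{\rm root}|\ge k\}$. Under $\mu_e$ all signs equal $1$, so $V=\theta p$.

The state at the end of $v$ is obtained from the starting state and $(S_v,y_v)$ by a randomized map that does not depend on the policy. This remains true if some ancestors of $v$ finish at the same step. The pair $(S_v,y_v)$ is independent of the starting state, and $S_v$ has the same law under both policies. Given $S_v$, the sign $y_v$ equals $1$ with probability $1$ under $\mu_e$, and with probability $(1+2^{-|S_v|})/2$ under $\mu_b$. The termination laws are therefore within distance $\frac12\Pr(S_v\ne\emptyset)$.

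Given the decisions $a$, the reward lies in $\{-1,0,1\}$ and has mean $\theta h(a)$, where
\[
h(a)=\Pr\bigl(|S_{\rm root}|\ge k,\text{ and }a_t=1\text{ for all }t\in S_{\rm root}\bigm|a\bigr).
\]
Its conditional laws for the two values of $\theta$ are reflections of each other, so their total variation distance is $h(a)$. Thus $\Delta=\E_bh(a)\le2^{-k}$, and \eqref{eq:lecam} applies.
\end{proof}

Put $\delta=2\gamma$. For each value of $\beta$ we construct a scheme with $\Pr(S_v\ne\emptyset)\le\delta$ for all options $v$, and with $p\ge\gamma/8$ for $k=H^\beta/2$. For $n\le2^{k-1}$, Lemma \ref{lem:scheme} then gives $\MSE\ge\gamma^2/128>\epsilon^2$, which proves the theorem.

\paragraph{First scheme.} A lowest option keeps the set of its first step with probability $\delta$, and otherwise keeps nothing. Let $L=1+\lceil\log_B(1/(\delta(1-\delta)))\rceil$. Suppose that at some level each set has size $j$ with probability $\delta$ and is otherwise empty. We show how to get the same property with size $2j$ after $L$ more levels. Note that sets at the same level are independent.

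At the first of these levels, an option takes the union of its first two children's sets if both are nonempty, and otherwise keeps nothing. Its set is nonempty with probability $\delta^2$.

At each of the next $L-1$ levels, an option takes the first nonempty set among its children, if there is one. It then discards that set with the probability needed to keep $\Pr(S_v\ne\emptyset)\le\delta$. The probability of a nonempty set thus evolves by $q\mapsto\min\{\delta,1-(1-q)^B\}$, and stays at $\delta$ once it gets there. It does get there within $L-1$ levels, because
\[
1-(1-\delta^2)^{B^{L-1}}\ge1-e^{-\delta/(1-\delta)}\ge\delta .
\]

Repeat this construction $\lfloor(D-1)/L\rfloor$ times. At any remaining levels, keep the set of the first child. With probability $\delta$, the root's set has size
\[
2^{\lfloor(D-1)/L\rfloor}\ge\tfrac12\,2^{D/L}\ge\tfrac12H^\beta
\]
for the first value of $\beta$, since $B^L\le B^2/(\delta(1-\delta))$.

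\paragraph{Second scheme.} Suppose that $\kappa=\delta B\ge4/3$. Each option independently keeps the union of all its children's sets with probability $\delta$, and otherwise keeps nothing. Let $Y_j$ be the size of a set $j$ levels above the steps, so that $Y_0=1$. Then $\E Y_j=\kappa^j$ and
\[
\E Y_j^2=\delta\bigl(B\,\E Y_{j-1}^2+B(B-1)\kappa^{2j-2}\bigr).
\]
The ratios $u_j=\E Y_j^2/\kappa^{2j}$ satisfy $u_0=1$ and $u_j\le u_{j-1}/\kappa+1/\delta$. By induction $u_j\le4/\delta$. The Paley--Zygmund inequality gives
\[
\Pr(Y_D\ge\kappa^D/2)\ge\frac1{4u_D}\ge\frac\delta{16}=\frac\gamma8 .
\]
Since $\kappa^D=H^\beta$ for the second value of $\beta$, the proof is complete. \qed

\paragraph{One level is not enough.} In the second scheme, let only the lowest options discard their sets. These options remain $\gamma$-stationary. Now $|S_{\rm root}|$ is $B$ times a binomial variable with parameters $H/B$ and $2\gamma$, so it exceeds $\gamma H$ with probability tending to $1$. By Lemma \ref{lem:scheme}, $2^{\Omega(H)}$ trajectories are needed.

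\section{Proof of Corollary \ref{cor:exponent}}

(a) For $\gamma<1/2$, combine Theorem \ref{thm:lower} with Corollary \ref{cor:threshold}. For $\gamma\ge1/2$, Theorem \ref{thm:half} with $T=H$ gives $n^*\ge2^{H-1}$. Since $T\le2H$ when $U=B$, PDIS gives $n^*\le\lceil4H^24^H/\epsilon^2\rceil$.

(b) The lower bound is the first value of $\beta$ in Theorem \ref{thm:lower}. For the upper bound, coarsen to $B'=B^L$ with $L=\lceil\sqrt{\log(1/\gamma)}\rceil$, and take
\[
A=\frac1{B'},\qquad R=8B',\qquad g=1,\qquad
\ell=\left\lfloor\frac{\log(1/(4B'\gamma))}{\log(8B')}\right\rfloor .
\]
For small $\gamma$ we have $\ell\ge1$. Since $(1+A)^{B'}-1<2$, each term on the left of \eqref{eq:cond} is at most $1/(2B')$. Theorem \ref{thm:main} applies with $\lambda=2^{1/\ell}$, and gives $\alpha^+\le\log2/(\ell\log B')$. As $\gamma\to0$ we have $B'\to\infty$ and $\log B'=o(\log(1/\gamma))$. Hence $\ell\log B'=(1-o(1))\log(1/\gamma)$.

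(c) Put $\eta=1-2\gamma$. For $\gamma\ge1/3$, the second value of $\beta$ gives $1-\alpha^-\le-\log(1-\eta)/\log B=O(\eta)$. In Corollary \ref{cor:threshold} we have $B'\le(2B/\eta)\log(32/\eta^2)$. So $1-\alpha^+=\Omega(\eta/\log^2(1/\eta))$ as $\eta\to0$.

(d) The lower bound is the second value of $\beta$. For the upper bound take $\ell=1$, $R=e$, $A=4e\gamma$ and $g=\lceil AB+\log(4B)\rceil$. The first term of \eqref{eq:cond} equals $A/2$. The second is at most $2e^{-g}ABe^{AB}\le A/2$. Hence $B^{\alpha^+}\le\lambda\le1+g\le11\gamma B+\log B+4$. \qed

\end{document}
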